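# Stochastic complexity of smooth densities and the cost of an unknown sample size

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the prequential approach of Dawid (1984), a model is judged by a single system of forecasts which can be run indefinitely. A minimax code, on the other hand, is designed for a message of known length $n$. On compact subsets of a smooth parametric family this distinction hardly matters, since one Bayes mixture stays within a constant of the minimax redundancy for all $n$; see Clarke and Barron (1994).

Yu and Speed (1990) asked whether the prequential and description length approaches remain equivalent in infinite dimensions. For densities on $[0,1]$ with one bounded derivative, they showed that the minimax redundancy for the whole message has order $n^{1/3}$. The prequential histogram code of Rissanen, Speed and Yu (1992) has this order too. In the expansions of Yu and Speed, the true density enters the leading term only through

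$$c_f=\frac1{12}\int_0^1\frac{f'^2}{f}\,dx .$$

In this paper we determine how far their bounds can be improved when $c_f$ is bounded. Fix $c>0$ and $0<c_0<1<c_1$, and consider the densities with $c_0\le f\le c_1$ and $c_f\le c$. We show that the minimax expected redundancy for $n$ i.i.d. observations, in nats, is

$$R_n=\Big(\frac{18\,c\,n}{\pi^2}\Big)^{1/3}-\frac16\log n+O(1). \tag{1.1}$$

At this accuracy the parametric equivalence fails. If $\Delta_t(g)$ is the amount by which the worst-case redundancy of a prequential code $g$ exceeds $R_t$, then

$$\inf_g\ \max_{t\le n}\ \Delta_t(g)=\frac16\log n+O(1). \tag{1.2}$$

This follows from a Kraft inequality for the excesses, together with its converse. Both results extend to every smoothness $s\ge1$, measured by the cosine coefficients of $\sqrt f$.

The order of the minimax redundancy is known for many nonparametric classes; see Yu (1996), Haussler and Opper (1997) and Yang and Barron (1999), and Mourtada (2023) for Gaussian models. Van Erven, Grünwald and de Rooij (2008) attain it by switching between histograms. Leading constants are known for related risks: Efroimovich and Pinsker (1982) treat squared error for densities, while Xu and Liang (2010) and Yano and Komaki (2017) treat prediction in Gaussian models. The first term of (1.1) is what one would guess from the water-filling formula of Shannon (1949) and the Gaussian approximation of Nussbaum (1996). That approximation concerns bounded losses, however, and does not control a quantity of size $n^{1/3}$ to within a constant. We know of no earlier expansion with a bounded remainder for a class of smooth densities. The result closest to (1.2) is due to Watanabe and Roos (2015), who show that for the multinomial family no horizon-independent code is asymptotically minimax for individual sequences.

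The main theorems are stated in §2. Lower bounds are given in §3, and a code which meets them is described in §4. The two longer proofs are deferred to §5 and §6, and an Appendix records three standard inequalities.

## 2. The minimax redundancy

Let $\phi_0=1$ and $\phi_j(x)=\sqrt2\cos\pi jx$ for $j\ge1$. For a density $f$ on $[0,1]$, write

$$u=2\sqrt f,\qquad \theta_j=\int u\phi_j ,\qquad\text{so that}\quad \sum_{j\ge0}\theta_j^2=4 .$$

Fix real numbers $s\ge1$, $Q>0$ and $0<c_0<1<c_1$, and consider the class

$$V=\Big\{f:\ c_0\le f\le c_1,\ \ \sum_{j\ge1}(\pi j)^{2s}\theta_j^2\le Q\Big\}.$$

We always take the continuous version of $f$. When $s=1$ the sum is $\int u'^2=12c_f$, and $Q=12c$ gives the class of §1.

Logarithms are natural, and $K$ denotes the Kullback–Leibler divergence. We write $\|\cdot\|_q$ for the norm of $L^q[0,1]$, and $|\cdot|$ for the Euclidean norm of a sequence indexed by $j\ge1$. Constants $C$, the constants in $O(\cdot)$, and the meaning of "large" depend only on $s,Q,c_0,c_1$. Codes may depend on these four numbers.

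The minimax redundancy is

$$R_n=\inf_g\ \sup_{f\in V}K(f^n,g),$$

where $g$ ranges over all densities on $[0,1]^n$. Put

$$\gamma=\frac{2s}{2s+1},\qquad a=\frac{Q}{\gamma\pi^{2s}},\qquad d_n=(an)^{1/(2s+1)} .$$

**Theorem 2.1.** *For the class $V$,*

$$R_n=s\,d_n-\frac{s}{4s+2}\log n+O(1).$$

For comparison, the histogram code in Proposition 6.3 of Yu and Speed (1990) has pointwise redundancy asymptotic to $\frac32(1+c_f)n^{1/3}$. This is always more than $2.3$ times $(18c_fn/\pi^2)^{1/3}$.

Their Theorem 3.2 concerns the class $W_1$ of densities with $c_0\le f\le c_1$ and $\|f'\|_2\le c_2$, for which it gives the lower bound $B_1c_2^{2/3}n^{1/3}$ with $B_1\approx0.01$. We do not obtain a bounded remainder for $W_1$. We can, however, identify the best asymptotic constant which is valid for all $c_0$ and $c_1$.

**Corollary 2.1.** *Let $B=(3/(2\pi^2))^{1/3}\approx0.534$. The minimax redundancy of $W_1$ lies between $(B-o(1))\,c_2^{2/3}n^{1/3}$ and $(B+o(1))\,c_0^{-1/3}c_2^{2/3}n^{1/3}$.*

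**Proof.** Take $s=1$. Then $W_1\subset V$ if $Q=c_2^2/c_0$. Also $W_1$ contains the class $V$ with upper bound $c_1'\in(1,c_1]$ and $Q=c_2^2/c_1'$. Apply Theorem 2.1 and let $c_1'\downarrow1$. □

By a *prequential code* $g$ we mean a sequence of predictive densities $g(x_t\mid x^{t-1})$, $t\ge1$, which do not depend on the length of the message. We write $g^n$ for the product of the first $n$ of them. Any mixture of i.i.d. densities is such a code. The excess of $g$ at sample size $n$ is

$$\Delta_n(g)=\sup_{f\in V}K(f^n,g^n)-R_n\ \ge0 .$$

Divide the sample sizes into the windows

$$J_i=\{n:\ i\le\sqrt{d_n}<i+1\},\qquad i=0,1,2,\dots$$

Only finitely many of these are empty, and a minimum over an empty window is taken to be $+\infty$.

**Theorem 2.2.** *For the class $V$ there is a constant $C$ with the following properties.*

(i) *Every prequential code $g$ satisfies*

$$\sum_i\exp\Big(-\min_{n\in J_i}\Delta_n(g)\Big)\le C .$$

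(ii) *If $\sum_ie^{-\ell_i}\le1$, then some mixture $g$ of* i.i.d. *densities has $\Delta_n(g)\le\ell_i+C$ for all $i$ and all $n\in J_i$.*

Up to a constant, then, a prequential code pays the length of a prefix codeword for the integer $\lfloor\sqrt{d_n}\rfloor$.

**Corollary 2.2.** *The following hold for the class $V$.*

(i) $\displaystyle \inf_g\max_{t\le n}\Delta_t(g)=\frac{\log n}{4s+2}+O(1)$, *the infimum being over prequential codes.*

(ii) *For every prequential $g$ and every real $L$, we have $\Delta_n(g)>\frac{\log n}{4s+2}+L$ outside a set of integers of density zero. Moreover $\Delta_n(g)>\frac{\log n}{4s+2}+\log\log n+L$ for infinitely many $n$.*

(iii) *Some prequential $g$ has $\Delta_n(g)\le\frac{\log n}{4s+2}+(1+o(1))\log\log n$.*

**Proof.** The number of windows meeting $\{1,\dots,n\}$ has order $n^{1/(4s+2)}$. Theorem 2.2 gives (i), with equal weights on these windows for the upper bound.

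If $n\in J_i$, then $J_i$ has $O(n^{1-1/(4s+2)})$ elements. Hence

$$\sum_n\frac1n\exp\Big(\frac{\log n}{4s+2}-\Delta_n(g)\Big)<\infty .$$

This gives (ii), because a set of integers with summable reciprocals has density zero, and $\sum 1/(n\log n)$ diverges. For (iii), take $e^{-\ell_i}$ proportional to $1/\{i\log i\,(\log\log i)^2\}$ for large $i$. □

We now introduce the quantities used in the proofs. Writing $d=d_n$, the smoothness condition in $V$ becomes

$$\mathcal E(\theta):=n\sum_{j\ge1}(j/d)^{2s}\theta_j^2\le\gamma d. \tag{2.1}$$

For $j\ge1$, define the water-filling variances and weights

$$\tau_j=\frac{((d/j)^{2s}-1)_+}{n}=\Big(\frac ad\,j^{-2s}-\frac1n\Big)_+,\qquad w_j=\frac{n\tau_j}{1+n\tau_j}=\big(1-(j/d)^{2s}\big)_+ .$$

Comparison with an integral gives

$$\gamma d-1\le\sum_jw_j\le\gamma d, \tag{2.2}$$

and Stirling's formula gives

$$\Gamma_n:=\frac12\sum_j\log(1+n\tau_j)=s\sum_{j\le d}\log\frac dj=sd-\frac s2\log d+O(1). \tag{2.3}$$

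Since $s\ge1$, we also have

$$n(d/n)^{3/2}=(d^3/n)^{1/2}\le C. \tag{2.4}$$

Theorem 2.1 says that $R_n=\Gamma_n+O(1)$.

Here is a heuristic account of Theorem 2.2. The sample behaves like an observation of each $\theta_j$ with normal error of variance $1/n$, and the hardest sources have $\theta_j$ roughly $N(0,\tau_j)$. These variances depend on $n$. About $d$ coefficients are visible in the data, so the data reveal the intended value of $n$ with relative error $d^{-1/2}$. That is the relative width of a window. The hardest sources for different windows can therefore be told apart, and a prequential code must divide its probability among them.

## 3. Lower bounds

We first construct a prior on $V$, for large $n$. Simply conditioning a normal prior on (2.1) would leave about $\sqrt d$ units of $\mathcal E$ unused, so we rescale its upper frequencies instead.

Let $G_j$, $j\ge1$, be independent $N(0,\tau_j)$ variables, so that $G_j=0$ for $j\ge d$. Then $\mathcal E(G)=\sum w_jZ_j^2$ with $Z_j$ independent standard normal. Let $\mathcal E'$ be the part of this sum with $j\ge d/2$. There is a constant $c'>0$ such that $E\mathcal E'\ge4c'd$. For a small constant $\epsilon>0$, put

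$$\Omega=\Big\{\mathcal E'\ge2c'd,\quad|\mathcal E(G)-\gamma d|\le c'd,\quad\sum_j|G_j|\le\epsilon\Big\}.$$

On $\Omega$, define $r>0$ by

$$r^2=1+\frac{\gamma d-\mathcal E(G)}{\mathcal E'}\in\Big[\frac12,\frac32\Big],$$

and let $\theta_j=G_j$ for $1\le j<d/2$ and $\theta_j=rG_j$ for $j\ge d/2$. Then $\mathcal E(\theta)=\gamma d$. Off $\Omega$, let $\theta_j=0$ for all $j\ge1$. In both cases set

$$\theta_0=(4-|\theta|^2)^{1/2},\qquad u=\sum_{j\ge0}\theta_j\phi_j,\qquad f=u^2/4 .$$

If $\epsilon$ is small enough, then $2\sqrt{c_0}\le u\le2\sqrt{c_1}$ always, and so $f\in V$. Let $m_n=Ef^n$ be the mixture density on $[0,1]^n$.

**Lemma 3.1.** *For every fixed $q$ we have $d^qP(\Omega^c)\to0$. Moreover $nE|\theta-G|^2\le C$.*

**Proof.** After centering, $\mathcal E(G)$ and $\mathcal E'$ are sums of at most $d$ independent terms $w_j(Z_j^2-1)$ with $0\le w_j\le1$. For each fixed $q$, their $L^q$ norms are therefore at most a constant times $\sqrt d$. Since $\tau_j\le ad^{-1}j^{-2}$, the $L^q$ norm of $\sum|G_j|$ is at most a constant times $d^{-1/2}\log d$. The first assertion follows from (2.2) and Markov's inequality.

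On $\Omega$ we have

$$n|\theta-G|^2\le(r^2-1)^2\,4^s\mathcal E'\le\frac{4^s(\gamma d-\mathcal E(G))^2}{2c'd},$$

which has bounded expectation. The contribution of $\Omega^c$ is at most $n\{E|G|^4\,P(\Omega^c)\}^{1/2}=o(1)$. □

Write $P_n$ for the empirical distribution of $X_1,\dots,X_n$, and $P_f$ for the distribution with density $f$.

**Lemma 3.2.** *There are statistics $Y_j$, $1\le j<d$, with the following property. If $f\in V$ has $\theta_j=0$ for $j\ge d$, then $Y_j=\theta_j+L_j+T_j$, where*

$$E_fL_j=0,\qquad nE_fL_j^2\le1+C/d,\qquad E_f|T|^2\le C(d/n)^2 .$$

**Proof.** Let $m=\lceil d\rceil$, and let $\Pi_k$ be the orthogonal projection on the span of $\phi_0,\dots,\phi_k$. Since $f=\Pi_{2m}f$, the estimator $\hat f=\sum_{k=0}^{2m}(P_n\phi_k)\phi_k$ is unbiased. By (A2) of the Appendix, $E_f(\hat f(x)-f(x))^4\le C(d/n)^2$ for all $x$. Put

$$Y_j=\int2\sqrt{\hat f_+}\ \phi_j,\qquad L_j=\int\frac{\hat f-f}{\sqrt f}\,\phi_j .$$

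For every real $y$,

$$\big|2\sqrt{y_+}-2\sqrt f-(y-f)/\sqrt f\big|\le(y-f)^2f^{-3/2}.$$

Bessel's inequality now gives the bound on $T$.

Next, $L_j=(P_n-P_f)\chi_j$, where $\chi_j=\Pi_{2m}(\phi_jf^{-1/2})$. As $\|u'\|_2^2\le Q$, the function $f^{-1/2}=2/u$ has a derivative of bounded $L^2$ norm. Hence $\|f^{-1/2}-\Pi_mf^{-1/2}\|_2\le C/d$. The product $\phi_j\Pi_mf^{-1/2}$ lies in the range of $\Pi_{2m}$, and so $\|\chi_j-\phi_jf^{-1/2}\|_2\le C/d$. It follows that

$$nE_fL_j^2\le\|\chi_j\sqrt f\|_2^2\le(1+C/d)^2 .\qquad□$$

**Theorem 3.1.** *For large $n$ and every density $g$ on $[0,1]^n$,*

$$\sup_{f\in V}K(f^n,g)\ \ge\ \Gamma_n+K(m_n,g)-C .$$

**Proof.** The average of $K(f^n,g)$ over the prior is $I(G;X^n)+K(m_n,g)$, where $I$ denotes mutual information. We must show that $I(G;X^n)\ge\Gamma_n-C$. All sums in this proof are over $1\le j<d$.

Let $p$ be the density of $(G_j)_{j<d}$. For any conditional density $q$, the nonnegativity of $K$ gives $I(G;X^n)\ge E\log\{q(G\mid X^n)/p(G)\}$. Take for $q$ the product of the $N(w_jY_j,\,w_j/n)$ densities. Using $n/w_j=n+1/\tau_j$, we obtain

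$$I(G;X^n)\ge\Gamma_n+\frac n2\,E\sum_j\big\{(1-w_j)Y_j^2-(Y_j-G_j)^2\big\}.$$

Put $v_j=(1-w_j)\theta_j-(\theta_j-G_j)$. Then $n$ times the last sum equals

$$\mathcal E(\theta)-n|\theta-G|^2+2n\sum_jv_j(L_j+T_j)-n\sum_jw_j(L_j+T_j)^2. \tag{3.1}$$

By Lemma 3.1, the first two terms together have expectation at least $\gamma d-C$, and $E|v|^2\le Cd/n$. Since $E(L_j\mid G)=0$, the expectation of the third term is at most

$$2n\,(E|v|^2\,E|T|^2)^{1/2}\le Cn(d/n)^{3/2}$$

in absolute value. Finally, Lemma 3.2 gives

$$nE\sum_jw_j(L_j+T_j)^2\le(1+C/d)\sum_jw_j+Cn(d/n)^{3/2} .$$

By (2.2) and (2.4), the expectation of (3.1) is at least $-C$. □

The next theorem says that no prequential code is close to many of the $m_n$. It is proved in §5.

**Theorem 3.2.** *There are constants $i_0$ and $C$ such that, for every choice of $n_i\in J_i$ and every prequential code $g$,*

$$\sum_{i\ge i_0}\exp\{-K(m_{n_i},g^{n_i})\}\le C .$$

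## 4. Achievability of the lower bounds

We construct one code for each window. Let $i$ be large, and put $N=\min J_i$ and $D=2(i+1)^2$. For $n\in J_i$ and $d=d_n$ we then have

$$N\le n\le2N,\qquad 2d\le D\le4d. \tag{4.1}$$

Let $[\alpha^-,\alpha^+]\times[\lambda^-,\lambda^+]$ be the smallest rectangle containing the points $(a/d_n,\,1/n)$, $n\in J_i$. Both $\alpha^+/\alpha^-$ and $\lambda^+/\lambda^-$ are $1+O(1/i)$. With a constant $\kappa$ to be fixed in §6, draw $\eta=(\eta_0,\dots,\eta_D)$ as follows.

(a) Choose a corner $(\alpha,\lambda)$ of the rectangle uniformly, and put $\sigma_j=(\alpha j^{-2s}-\lambda)_+$. For large $i$ this vanishes when $j>D$.

(b) Choose $y$ uniformly in $[0,1]$ and an independent fair sign. Put $z_j=\pm\kappa(ND)^{-1/2}\phi_j(y)$ for $1\le j\le D$, and $z_j=0$ for $j>D$.

(c) Let $\eta_1,\dots,\eta_D$ be independent normal variables with means $z_j$ and variances $\sigma_j$.

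(d) Given these, let $\eta_0$ be normal with variance $1/N$ and mean $\zeta(\eta)=\big(4-\sum_{j=1}^D\eta_j^2\big)_+^{1/2}$.

To $\eta$ we attach the density

$$p_\eta=\frac{\bar v^2}{\int\bar v^2},\qquad\text{where}\quad v=\sum_{j=0}^D\eta_j\phi_j,\quad\bar v=\max(v,\sqrt{c_0}).$$

Let $g_{(i)}$ be the resulting mixture of the i.i.d. laws $p_\eta$. For the finitely many remaining $i$, let $g_{(i)}$ be the i.i.d. uniform law.

**Theorem 4.1.** *For all $i$, all $n\in J_i$ and all $f\in V$,*

$$K(f^n,g_{(i)}^n)\le\Gamma_n+C .$$

The proof is in §6. Step (a) lets one code serve the whole window, because the first-order effects of moving to the four corners cancel in a suitable average. Step (b) adds one small spike at a random position. Without it, the cubic term in our expansion of the log likelihood could contribute as much as $\sqrt d$ when $s=1$.

**Proof of Theorems 2.1 and 2.2.** Theorems 3.1 and 4.1 give $R_n=\Gamma_n+O(1)$, which is Theorem 2.1 by (2.3). Theorem 3.1 then gives $\Delta_n(g)\ge K(m_n,g^n)-C$ for large $n$. Choose $n_i$ to minimize $\Delta_n(g)$ over $J_i$ and apply Theorem 3.2. This proves Theorem 2.2(i), since each of the finitely many omitted terms is at most 1. For (ii), mix the $g_{(i)}$ with weights proportional to $e^{-\ell_i}$. □

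## 5. Proof of Theorem 3.2

As in Rissanen's (1986) parametric lower bound, we use an estimator to separate the candidate sources. Here the quantity being estimated is the intended sample size.

Let $t_l$ be the least $t$ with $d_t\ge4^l$, and fix $l_0\ge2$ with $t_{l_0}\ge2$. For $l\ge l_0$, write

$$t=t_l,\qquad M=4^{l-1},\qquad I=\{j:M/2<j\le M\},\qquad p_j=2j^{2s}/M .$$

Note that $t\ge M^{2s+1}/a$, and that $p_j\le2M^{2s-1}$ on $I$. Define

$$U_l=\frac1{t(t-1)}\sum_{1\le b\ne b'\le t}\ \sum_{j\in I}p_j\,\phi_j(X_b)\phi_j(X_{b'}).$$

This definition does not involve $n$. If $d=d_n\ge4^l$, then $t\le n$, so $U_l$ is a function of $X^n$. We compare it with

$$\mu_l(d)=\sum_{j\in I}p_j\tau_j=\frac ad\Big(1-\frac2M\sum_{j\in I}(j/d)^{2s}\Big).$$

For $d\ge4^l$ we have $j/d\le1/4$ on $I$. As $(2s+1)4^{-2s}\le3/16$, it follows that

$$\frac{15a}{16d}\le\mu_l(d)\le\frac ad,\qquad\mu_l'(d)\le-\frac{13a}{16d^2}. \tag{5.1}$$

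**Lemma 5.1.** *If $n$ is large, $l\ge l_0$ and $d_n\ge4^l$, then under $m_n$*

$$E\,(U_l-\mu_l(d_n))^2\le C\,64^{-l}.$$

**Proof.** We must obtain the bound $CM^{-3}$. For a random variable $W$, write $[W]_q=(E|W|^q)^{1/q}$. Put $f_j=\int f\phi_j$, and let $f_I$ and $G_I$ be the vectors with coordinates $f_j$ and $G_j$, $j\in I$. Since $M\le d$,

$$\sum_j\tau_j\le C/d,\qquad\sum_{j>M/4}\tau_j\le CM^{-2s}. \tag{5.2}$$

In particular $[\,|G_I|\,]_8\le CM^{-s}$. We claim that

$$[\,|f_I-G_I|\,]_4\le Cd^{-1/2}M^{-s}. \tag{5.3}$$

Let $v=u-\theta_0$ and $v_0=\Pi_{M/4}v$. The function $v_0^2$ is orthogonal to $\phi_j$ for $j\in I$. On $\Omega$ we have $\theta_j=G_j$ for these $j$, and so

$$f_j-G_j=\Big(\frac{\theta_0}2-1\Big)G_j+\frac14\int(v-v_0)(v+v_0)\phi_j .$$

Here $|\theta_0/2-1|\le|G|^2/2$, and $[\,|G|^2]_8\le C/d$. Thus the first term satisfies the bound in (5.3).

For the second term, split the series for $(v\pm v_0)(x)$ at $j=d/2$. On $\Omega$, each is a centered normal variable plus $r$ times another, with $r\le2$, and off $\Omega$ each vanishes. By (5.2), uniformly in $x$,

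$$[(v+v_0)(x)]_8\le Cd^{-1/2},\qquad[(v-v_0)(x)]_8\le CM^{-s}.$$

The inequalities of Bessel, Jensen and Hölder now give the required bound for the second term. Off $\Omega$ we have $f_I=0$, and the contribution is at most $[\,|G_I|\,]_8P(\Omega^c)^{1/8}$. By Lemma 3.1, this proves (5.3).

It follows that

$$\Big[\sum_Ip_j(f_j^2-G_j^2)\Big]_2\le CM^{2s-1}\cdot d^{-1/2}M^{-s}\cdot M^{-s}\le CM^{-3/2}.$$

The variable $\sum_Ip_jG_j^2$ has mean $\mu_l(d)$ and variance $2\sum_Ip_j^2\tau_j^2\le CM^{-3}$. Finally $E(U_l\mid f)=\sum_Ip_jf_j^2$, and by (A3),

$$E\operatorname{var}(U_l\mid f)\le C\Big(\frac1t\sum_Ip_j^2Ef_j^2+\frac1{t^2}\sum_Ip_j^2\Big)\le CM^{-3},$$

because $E|f_I|^2\le CM^{-2s}$. These three bounds prove the lemma. □

**Proof of Theorem 3.2.** Let $A_l$ be the event $\{U_l\ge a4^{-l}/8\}$, and let $\nu_k$ count the $l\in[l_0,k)$ for which $A_l$ occurs. Take $i_0$ large. For $i\ge i_0$, define $k$ by $2^k\le i<2^{k+1}$, so that $4^k\le d_{n_i}<4^{k+1}$. Put

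$$\psi_i=\frac1{i^2}+\frac{1_{A_k}}{(1+\nu_k)^2}\cdot\frac1{1+64^k\,(U_k-\mu_k(d_{n_i}))^2}.$$

This is a function of the first $n_i$ observations. We establish two properties of it.

First, $\sum_i\psi_i\le C$ for every data sequence. If $i<i'$ have the same $k$, then $d_{n_{i'}}-d_{n_i}\ge2^{k+1}(i'-i-1)$. By (5.1), the numbers $8^k\mu_k(d_{n_i})$ and $8^k\mu_k(d_{n_{i'}})$ differ by at least a positive constant times $i'-i-1$. So the last factor of $\psi_i$ has a bounded sum over the $i$ with a given $k$, whatever the value of $U_k$. Also $\sum_k1_{A_k}(1+\nu_k)^{-2}\le\pi^2/6$, because $\nu_k$ increases by one after each occurrence.

Second, $E(-\log\psi_i)\le C$ under $m_{n_i}$. By (5.1),

$$\mu_k(d_{n_i})\ge\tfrac{15}{64}\,a4^{-k},\qquad\mu_l(d_{n_i})\le\tfrac1{16}\,a4^{-l}\quad(l_0\le l\le k-2).$$

Lemma 5.1 and Chebyshev's inequality give $P(A_k^c)\le C4^{-k}$, and $P(A_l)\le C4^{-l}$ for $l\le k-2$. Hence $E\nu_k\le C$, and

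$$E(-\log\psi_i)\le2P(A_k^c)\log i+2E\nu_k+64^kE(U_k-\mu_k(d_{n_i}))^2\le C .$$

By (A1), the second property implies $\exp\{-K(m_{n_i},g^{n_i})\}\le CE_g\psi_i$. Since $g$ is prequential, all the expectations $E_g$ refer to one probability law on infinite sequences. We may therefore sum over $i$ and use the first property. □

## 6. Proof of Theorem 4.1

The uniform law has redundancy at most $n\log c_1$, so we need only consider large $i$. Fix $n\in J_i$ and $f\in V$. For a variance sequence $\sigma$, put $\omega_j=n\sigma_j/(1+n\sigma_j)$ and

$$S(\sigma,\theta)=\frac12\sum_{j\ge1}\big\{\log(1+n\sigma_j)-\omega_j+n(1-\omega_j)\theta_j^2\big\}.$$

This is the redundancy which the $N(0,\sigma_j)$ prior would have in the Gaussian model.

Our first lemma compares the corners with $\tau$. It uses random rounding, a familiar device in this subject; see Barron, Huang, Li and Luo (2008).

**Lemma 6.1.** *Every corner satisfies*

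$$n\sum_{j\ge1}(1-\omega_j)\theta_j^2\le2d, \tag{6.1}$$

*and at least one corner satisfies $S(\sigma,\theta)\le S(\tau,\theta)+C$.*

**Proof.** Define $e_j$ by $1+n\sigma_j=(1+n\tau_j)(1+e_j)$. Then $e_j=0$ for $j>D$, and

$$|e_j|\le\frac{n|\alpha-a/d|\,j^{-2s}+n|\lambda-1/n|}{\max\{1,(d/j)^{2s}\}}\le\frac Ci\le\frac12 .$$

Thus $1-\omega_j=(1-w_j)/(1+e_j)\le2(j/d)^{2s}$, and (6.1) follows from (2.1).

Now choose the corner at random in such a way that its mean is $(a/d,1/n)$. By convexity, $Ee_j\ge0$. Equality holds unless $\alpha j^{-2s}-\lambda$ takes both signs at the corners. This confines $j$ to an interval of length $O(d/i)=O(i)$. Therefore

$$E\sum_j\log(1+e_j)\le\sum_jEe_j\le C,\qquad E\frac1{1+e_j}\le1-Ee_j+2Ee_j^2\le1+\frac Cd .$$

It follows that

$$2E\{S(\sigma,\theta)-S(\tau,\theta)\}\le C+\frac Cd\sum_{j\le D}(1-w_j)(1+n\theta_j^2)\le C .\qquad□$$

Let $g_{\sigma,z}$ be the mixture given by steps (c) and (d) for a fixed corner and a fixed mean $z\in\mathbb R^D$. We bound its redundancy by inserting a normal approximation to the posterior in (A1). Kakade and Ng (2005) use normal comparison distributions in a similar way.

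**Lemma 6.2.** *There is a constant $C_1$ such that, for every corner and every $z$ with $n|z|^2\le d$,*

$$K(f^n,g_{\sigma,z}^n)\le S(\sigma,\theta-z)+C_1n\|b\|_3^3+C_1,$$

*where $b=\sum_{j\ge1}b_j\phi_j$ and $b_j=(1-\omega_j)(\theta_j-z_j)$.*

**Proof.** For $j\ge1$, put $\xi_j=2\phi_j/u-\theta_j/2$ and $\bar\xi_j=P_n\xi_j$. The $\xi_j$ are uniformly bounded, and under $f$ they have means zero and covariances $\delta_{jk}-\theta_j\theta_k/4$. Given the data, let $\nu$ be the law of

$$\eta_0=\theta_0+\frac{Z_0}{\sqrt N},\qquad\eta_j=z_j+\omega_j(\theta_j-z_j+\bar\xi_j)+\sqrt{\frac{\omega_j}n}\,Z_j\quad(1\le j\le D),$$

with independent standard normal $Z_j$. Expectations below are over both the data and the $Z_j$. If $\Lambda$ is the prior of steps (c) and (d), then (A1) gives

$$K(f^n,g_{\sigma,z}^n)\le EK(\nu,\Lambda)+nE\,P_n\log(f/p_\eta). \tag{6.2}$$

*Moments.* Let $h=v-u$, with $v$ as in §4. Its coefficients are $h_0=Z_0/\sqrt N$ and

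$$h_j=-b_j+\omega_j\bar\xi_j+\sqrt{\omega_j/n}\,Z_j\qquad(j\ge1).$$

By (6.1) and the condition on $z$,

$$n\|b\|_2^2\le n\sum_j(1-\omega_j)(\theta_j-z_j)^2\le6d. \tag{6.3}$$

Hence

$$nE\|h\|_2^2\le2+n\|b\|_2^2+\sum_j(\omega_j^2+\omega_j)\le Cd. \tag{6.4}$$

The data enter $h(x)$ through the average of $k(x,X_t)=\sum_j\omega_j\phi_j(x)\xi_j(X_t)$. These variables are centered, bounded by $Cd$, and have variance at most $2D$. The normal part of $h(x)$ has variance $O(d/n)$. By (A2),

$$\sup_xE\,(h(x)+b(x))^4\le C(d/n)^2. \tag{6.5}$$

*The first term of* (6.2). The coordinate $\eta_0$ contributes $\frac N2E(\theta_0-\zeta(\eta))^2$. Since $\theta_0\ge2\sqrt{c_0}$ and $\theta_0^2=4-|\theta|^2$,

$$|\theta_0-\zeta(\eta)|\le\frac{|\theta_0^2-\zeta(\eta)^2|}{\theta_0}\le C\Big(\Big|\sum_{j\ge1}\theta_jh_j\Big|+\|h\|_2^2\Big).$$

The sum has variance at most $8/n$. Its mean is $-\sum\theta_jb_j$, which is $O(d/n)$ by (6.1), (6.3) and the Cauchy–Schwarz inequality. Also $E\|h\|_2^4\le C(d/n)^2$ by (6.3) and (6.5). So this contribution is bounded.

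Adding the divergences of the other normal coordinates, we get

$$EK(\nu,\Lambda)\le\frac12\sum_{j\ge1}\Big\{\log(1+n\sigma_j)-\omega_j+\omega_j(1-\omega_j)\big(n(\theta_j-z_j)^2+1\big)\Big\}+C. \tag{6.6}$$

A coordinate with $\sigma_j=0$ equals $z_j$ under both laws and contributes nothing.

*The second term of* (6.2). At every point of $[0,1]$,

$$2\log\frac{\bar v}u\ge\frac{2h}u-\frac{h^2}{u^2}-C|h|^3,\qquad\bar v^2\le v^2+C|h|^3 .$$

Where $\bar v=v$, the first inequality is Taylor's theorem and the second is trivial. Elsewhere $h\le-\sqrt{c_0}$, and both hold for large enough $C$.

Now use $\log x\le x-1$ for the normalizing factor $\int\bar v^2/4$, together with $\int uh/2=P_f(2h/u)$ and $\int h^2/4=P_f(h^2/u^2)$. This yields

$$P_n\log\frac f{p_\eta}\le-(P_n-P_f)\frac{2h}u+\frac12\|h\|_2^2+(P_n-P_f)\frac{h^2}{u^2}+C\big(P_n|h|^3+\|h\|_3^3\big). \tag{6.7}$$

For the linear term,

$$nE\,(P_n-P_f)\frac{2h}u=n\sum_j\omega_jE\bar\xi_j^2=\sum_j\omega_j\Big(1-\frac{\theta_j^2}4\Big)\ge\sum_j\omega_j-1. \tag{6.8}$$

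For the last two terms of (6.7), symmetry lets us replace $P_n$ by evaluation at $X_1$ inside the expectation. The function $\tilde h=h-k(\cdot,X_1)/n$ is independent of $X_1$, and $|h-\tilde h|\le Cd/n$ everywhere. In particular, $E(\tilde h^2/u^2)(X_1)=EP_f(\tilde h^2/u^2)$. Using (6.4), we obtain

$$\Big|E(P_n-P_f)\frac{h^2}{u^2}\Big|\le C\,\frac dn\Big(E\|\tilde h\|_1+\frac dn\Big)\le C\Big(\frac dn\Big)^{3/2}.$$

In the same way, using (6.5),

$$EP_n|h|^3+E\|h\|_3^3\le CE\|h\|_3^3+C\Big(\frac dn\Big)^3\le C\|b\|_3^3+C\Big(\frac dn\Big)^{3/2}.$$

By (2.4), (6.4) and (6.8), the second term of (6.2) is therefore at most

$$\frac12\sum_{j\ge1}\big\{n(1-\omega_j)^2(\theta_j-z_j)^2+\omega_j^2-\omega_j\big\}+Cn\|b\|_3^3+C .$$

This sum and the sum in (6.6), each with its factor $\frac12$, add up to $S(\sigma,\theta-z)$. □

Next let $g_\sigma$ be the mixture given by steps (b)–(d) for a fixed corner, and write $u_D=\sum_{j>D}\theta_j\phi_j$.

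**Lemma 6.3.** *The constant $\kappa$ can be chosen so that, for large $i$ and every corner,*

$$K(f^n,g_\sigma^n)\le S(\sigma,\theta)+9C_1n\|u_D\|_3^3+C .$$

**Proof.** By (2.4), there is a constant $C_2$ with $9C_1n(2d/n)^{3/2}\le C_2$ for all $n$. Put $\kappa=2(C_2+1)$. Every $z$ in step (b) has $n|z|^2\le4\kappa^2$, so Lemma 6.2 applies when $i$ is large. Define

$$\beta=\Big(\frac n{2d}\Big)^{1/2}\sum_{j=1}^D(1-\omega_j)\theta_j\phi_j .$$

By (6.1), $\int\beta^2\le1$.

The function $b$ of Lemma 6.2 is the sum of $(2d/n)^{1/2}\beta$, $u_D$ and $-\sum(1-\omega_j)z_j\phi_j$. The last of these has $L^2$ norm at most $|z|$ and supremum norm at most $\sqrt{2D}\,|z|$. The cube of its $L^3$ norm is thus at most $\sqrt{2D}\,|z|^3=o(1/n)$. Hence

$$C_1n\|b\|_3^3\le C_2\int|\beta|^3+9C_1n\|u_D\|_3^3+C. \tag{6.9}$$

If the sign in step (b) is that of $\beta(y)$, then by (4.1)

$$S(\sigma,\theta-z)\le S(\sigma,\theta)-\kappa\Big(\frac{2nd}{ND}\Big)^{1/2}|\beta(y)|+2\kappa^2\le S(\sigma,\theta)-(C_2+1)|\beta(y)|+2\kappa^2. \tag{6.10}$$

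Apply (A1) to the mixture over $y$ and the sign. As comparison law, give $y$ the density $\rho=\beta^2+1-\int\beta^2$ and take the sign of $\beta(y)$. Since $\log\rho\le\log(1+\beta^2)\le|\beta|$, the divergence of this law from the prior is at most $\log2+\int\rho|\beta|$. Lemma 6.2, (6.9) and (6.10) give

$$K(f^n,g_\sigma^n)\le S(\sigma,\theta)+9C_1n\|u_D\|_3^3+C+C_2\int|\beta|^3-C_2\int\rho|\beta| .$$

As $\rho\ge\beta^2$, the last two terms have a nonpositive sum. □

**Proof of Theorem 4.1.** We have $g_{(i)}^n\ge\frac14g_\sigma^n$ for each corner. By Lemmas 6.1 and 6.3,

$$K(f^n,g_{(i)}^n)\le S(\tau,\theta)+9C_1n\|u_D\|_3^3+C .$$

Let $H=n\sum_{j>D}(j/d)^{2s}\theta_j^2$, so that $H\le d$. Since $D\ge2d$, we have $n\|u_D\|_2^2\le H/4$. Also $1-w_j=\min\{1,(j/d)^{2s}\}$, and so (2.1) and (2.2) give

$$S(\tau,\theta)\le\Gamma_n-\frac{\gamma d-1}2+\frac12\Big(\gamma d-H+\frac H4\Big)=\Gamma_n+\frac12-\frac{3H}8 .$$

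By the Cauchy–Schwarz inequality,

$$\|u_D\|_\infty^2\le\frac{2H}n\sum_{j>D}\Big(\frac dj\Big)^{2}\le\frac{d^2}n .$$

Thus $n\|u_D\|_3^3\le Hd/(4\sqrt n)$. Since $d/\sqrt n\to0$, the cubic term is absorbed by $-3H/8$ for large $i$. □

## 7. References

Barron, A.R., Huang, C., Li, J.Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*. Tampere.

Clarke, B.S. and Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

Dawid, A.P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147**, 278–292.

Efroimovich, S.Yu. and Pinsker, M.S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18**, 175–189.

van Erven, T., Grünwald, P. and de Rooij, S. (2008). Catching up faster by switching sooner: a prequential solution to the AIC–BIC dilemma. arXiv:0807.1005.

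Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Kakade, S.M. and Ng, A.Y. (2005). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* **17**.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14**, 1080–1100.

Rissanen, J., Speed, T.P. and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Trans. Inf. Th.* **38**, 315–323.

Shannon, C.E. (1949). Communication in the presence of noise. *Proc. IRE* **37**, 10–21.

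Watanabe, K. and Roos, T. (2015). Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *J. Mach. Learn. Res.* **16**, 2357–2375.

Xu, X. and Liang, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* **16**, 543–560.

Yang, Y. and Barron, A.R. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

Yano, K. and Komaki, F. (2017). Asymptotically minimax prediction in infinite sequence models. *Electron. J. Statist.* **11**. arXiv:1606.07896.

Yu, B. (1996). Lower bounds on expected redundancy for nonparametric classes. *IEEE Trans. Inf. Th.* **42**, 272–275.

Yu, B. and Speed, T.P. (1990). Stochastic complexity and model selection II. Histograms. Technical Report 241, Department of Statistics, University of California, Berkeley. A later version appeared as Data compression and histograms, *Probab. Theory Related Fields* **92** (1992), 195–229.

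## APPENDIX

The following three inequalities are standard.

If $\nu$ and $\Lambda$ are probability measures and $\psi$ is a positive function with $\log\psi$ integrable under $\nu$, then Jensen's inequality gives the Donsker–Varadhan bound

$$\int\log\psi\,d\nu\le\log\int\psi\,d\Lambda+K(\nu,\Lambda). \tag{A1}$$

Let $\bar W$ be the average of $n$ i.i.d. centered variables with $|W|\le Cd$ and $EW^2\le Cd$, where $d\le n$. Expanding the fourth power gives

$$E\bar W^4\le3n^{-2}(EW^2)^2+n^{-3}EW^4\le C'(d/n)^2. \tag{A2}$$

Let $U$ be the average of a symmetric kernel $k(X_b,X_{b'})$ over the pairs of distinct indices in an i.i.d. sample of size $t\ge2$. The variance formula of Hoeffding (1948) gives

$$\operatorname{var}U\le\frac4t\,E\Big[\big\{E(k(X_1,X_2)\mid X_1)\big\}^2\Big]+\frac2{t(t-1)}\,E\,k(X_1,X_2)^2. \tag{A3}$$

When $k(x,y)=\sum p_j\phi_j(x)\phi_j(y)$ and the common density satisfies $f\le c_1$, the two expectations are at most $c_1\sum p_j^2f_j^2$ and $c_1^2\sum p_j^2$ respectively, where $f_j=\int f\phi_j$.
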